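# A re-entrant one-cut phase in the traceless singular-potential random matrix model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study traceless random matrices in the potential $\lambda^2/2+2A|\lambda-a|^{-m}$, for all $A>0$, $a\ge0$, real $m>0$ and Dyson index $\beta>0$. We prove that the spectral density converges, and we determine the limit and its full phase diagram. The support is one interval exactly when $a\ge a_c(A)$, and two intervals otherwise. The curve $a_c$ starts at $2$, decreases to a unique minimum and then increases to infinity. For $a$ slightly below $2$, increasing $A$ therefore gives two cuts, then one, then two again. The two-cut equations of Akemann, Villamaina and Vivo always have a unique admissible solution, but it is the limiting density only for $a=0$. The results also hold for the zero-diagonal Sherrington–Kirkpatrick coupling matrix. For $m=2$ they give the lower-tail rate function of the TAP spin glass susceptibility, in elementary parametric form in the one-cut phase. For $a>2$ we also find the upper tail, whose speed is $N$ rather than $N^2$.

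*Keywords:* random matrix theory, singular potential, equilibrium measure, re-entrant transition, spin glass susceptibility.

## I. INTRODUCTION

Random matrices enter mean-field spin glass theory through the couplings between spins. In the approach of Thouless, Anderson and Palmer (TAP) [2], the paramagnetic spin glass susceptibility of the Sherrington–Kirkpatrick (SK) model is a singular linear statistic of the coupling matrix. Akemann, Villamaina and Vivo [1] observed that its large deviations lead to a traceless matrix model with a pole. We consider the potential

$$V_m(\lambda)=\frac{\lambda^2}{2}+\frac{2A}{|\lambda-a|^m},\qquad A>0,\quad a\ge0,\quad m>0. \tag{I.1}$$

For even $m$ this is the potential of [1]. For $A<0$, or for odd $m$ without the absolute value, the matrix integral diverges.

The main result of [1] is a two-cut formula for the planar density, together with the conclusion that zero trace excludes a one-cut phase. To derive it, the Lagrange multiplier of the trace is set to zero, and the constraint is used instead to divide the eigenvalues between the two cuts. Solvability of the resulting equations and convergence of the spectrum are not proved there.

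Related work treats poles at microscopic scales in the unitary class [3,4]. Transitions of equilibrium measures have been analysed for polynomial fields [5] and for certain fields with rational derivative [6], and the birth of a cut is described in [7]. Coulomb fluid calculations give the tails of the Wigner time delay [8] and of sums of positive powers of Gaussian eigenvalues [9]. In those two problems a single eigenvalue can control the upper tail. We know of no determination of the phase diagram of the traceless model (I.1) beyond [1].

Here we solve this model for all the parameters in (I.1). The multiplier of the trace turns out to be nonzero whenever $a>0$, and this changes the density.

Can the traceless model have a single cut? It can, and the one-cut region even contains pole positions inside the semicircle. The main difficulty is to prove that the boundary of this region turns exactly once, for every real $m>0$. Our main tool is a first-order differential equation for the effective potential, whose right-hand side is elementary for all $m$.

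Section II defines the ensembles and states the results. Section III solves the planar problem and finds the phase boundary. Section IV proves convergence and the large deviation statements, and Section V concludes. Two estimates on the phase boundary are proved in the Appendices.

## II. SPIN GLASS SETTING AND MAIN RESULTS

### A. The ensembles

Throughout, $\mathbb P_N$ is either of the following laws of $(\lambda_1,\dots,\lambda_N)$.

- **(T)** The traceless Gaussian ensemble with Dyson index $\beta>0$. Its density on the hyperplane $\sum_i\lambda_i=0$ is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-\frac{\beta N}{4}\sum_i\lambda_i^2}. \tag{II.1}$$
- **(SK)** The spectrum of the real symmetric matrix $J$ with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. Here $\beta=1$.

In [1], (T) is assumed to be a valid substitute for (SK). We treat both, so this assumption is not needed. Put

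$$L_N=\frac1N\sum_i\delta_{\lambda_i},\qquad \chi[\mu]=\int\frac{\mu(d\lambda)}{|\lambda-a|^m},\qquad \chi_N=\chi[L_N].$$

For $m=2$ and $a=\beta_{\rm SK}+\beta_{\rm SK}^{-1}$, the variable $\chi_N$ is the TAP expression for the susceptibility at inverse temperature $\beta_{\rm SK}<1$. Our results concern this spectral quantity, not the accuracy of the TAP approximation. The traceless model with potential (I.1) is

$$d\mathbb P_N^A\propto e^{-\beta N^2A\chi_N}\,d\mathbb P_N .$$

### B. Coulomb fluid formulation

The Gaussian action of a probability measure is

$$\mathcal S[\mu]=\frac14\int\lambda^2\,d\mu-\frac12\iint\ln|\lambda-\lambda'|\,d\mu\,d\mu-\frac38 .$$

It is nonnegative and vanishes only at the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. We shall see that $\mathcal S+A\chi$ has a unique minimizer $\mu_{A,a}$ among centred probability measures.

Call a set $\sigma$ with $k$ cuts *admissible* in the following two cases:

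- $k=1$ and $\sigma=[x_1,x_2]$, with $x_1<x_2<a$;
- $k=2$ and $\sigma=[x_1,x_2]\cup[x_3,x_4]$, with $x_1<x_2<a<x_3<x_4$.

Let $F(p)=\prod_i(p-x_i)$, with $\sqrt{F(p)}\sim p^k$ at infinity. On $\sigma$ put $\omega(dt)=\pm dt/(\pi\sqrt{|F(t)|})$, with the plus sign on the rightmost interval and the minus sign on the other. Then $\int\omega(dt)/(p-t)=1/\sqrt{F(p)}$. For a multiplier $C\in\mathbb R$, set $V(\lambda)=V_m(\lambda)+2C\lambda$ and

$$M(p)=\int\frac{V'(p)-V'(t)}{p-t}\,\omega(dt),\qquad W(p)=\frac{\sqrt{F(p)}}2\int\frac{V'(t)}{p-t}\,\omega(dt). \tag{II.2}$$

Thus $2W=V'-M\sqrt F$. The associated density is

$$\rho(\lambda)=\frac1{2\pi}|M(\lambda)|\sqrt{|F(\lambda)|},\qquad\lambda\in\sigma. \tag{II.3}$$

We use three conditions on $\sigma$ and $C$:

$$\int t^jV'(t)\,\omega(dt)=2\delta_{jk}\quad(0\le j\le k), \tag{II.4}$$

$$\int t^{k+1}V'(t)\,\omega(dt)=\sum_ix_i, \tag{II.5}$$

$$V(x_3)-V(x_2)=2\int_{x_2}^{x_3}W(p)\,dp\quad(k=2). \tag{II.6}$$

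Condition (II.4) says that $W(p)\sim1/p$. Given this, (II.5) says that the $p^{-2}$ term vanishes, which is the trace constraint. Condition (II.6) is the equality of the two chemical potentials [10]. For even $m$, the system of [1] is (II.4)–(II.5) with $k=2$ and $C=0$.

### C. Main results

Fix a real $m>0$ and either of the ensembles (T), (SK).

**Theorem 1 (density).** *Let $A>0$ and $a\ge0$. For every weak neighbourhood $\mathcal O$ of $\mu_{A,a}$ there is $\gamma>0$ such that $\mathbb P_N^A(L_N\notin\mathcal O)\le e^{-\gamma N^2}$ for large $N$. The measure $\mu_{A,a}$ has a density of the form (II.3). There is a threshold $a_c(A)>0$, depending only on $A$ and $m$, such that:*

1. *If $a\ge a_c(A)$, then $k=1$, and $(\sigma,C)$ is the unique admissible one-cut solution of (II.4)–(II.5).*
2. *If $a<a_c(A)$, then $k=2$, and $(\sigma,C)$ is the unique admissible two-cut solution of (II.4)–(II.6). For $a\ge a_c(A)$ no such solution exists.*
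3. *$C=0$ if $a=0$, and $-a/2<C<0$ if $a>0$.*
4. *The system (II.4)–(II.5) with $k=2$ and $C=0$ has exactly one admissible solution, and it defines a probability density. For $a=0$ this is the density of $\mu_{A,a}$. For $a>0$ it has strictly more mass to the right of the pole than $\mu_{A,a}$.*

**Theorem 2 (phase diagram).** *The function $a_c$ is real analytic on $(0,\infty)$, and*

$$\lim_{A\to0}a_c(A)=2,\qquad a_c(A)\sim(2mA)^{1/(m+2)}\quad(A\to\infty).$$

*There is $A_*>0$ such that $a_c'<0$ on $(0,A_*)$ and $a_c'>0$ on $(A_*,\infty)$. Hence $a_*=a_c(A_*)$ lies in $(0,2)$, and the phases are as follows.*

| Position of the pole | Values of $A$ with one cut |
|---|---|
| $0\le a<a_*$ | none |
| $a=a_*$ | $A=A_*$ |
| $a_*<a<2$ | an interval $[A_-(a),A_+(a)]$ with $0<A_-<A_+<\infty$ |
| $a\ge2$ | a bounded interval $(0,A_+(a)]$ |

**Theorem 3 (susceptibility).** *Let $a\ge0$ and $\chi_0=\chi[\mu_{\rm sc}]\in(0,\infty]$.*

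1. *For $0<\chi<\chi_0$ there is a unique $A>0$ with $\chi[\mu_{A,a}]=\chi$, and*
$$\lim_{N\to\infty}\frac{\ln\mathbb P_N(\chi_N\le\chi)}{\beta N^2}=-\psi(\chi;a),\qquad\psi(\chi;a)=\mathcal S[\mu_{A,a}].$$
*Conditionally on this event, $L_N\to\mu_{A,a}$ in probability. For $a>a_*$, the function $\psi(\cdot\,;a)$ is not analytic at the values of $\chi$ corresponding to $A_\pm(a)$.*

2. *For $m=2$, the one-cut phase is parametrized by $c>1$ and $0<\epsilon\le\epsilon_c(c)$, with $\epsilon_c$ given in (III.18). With $s=\sqrt{c^2-1}$,*
$$a=\sqrt{1-\epsilon}\,\Big(2c-\frac\epsilon c\Big),\qquad A=\frac{4\epsilon(1-\epsilon)s^5}{3c},$$
$$\chi=\frac12\Big(\frac cs-1\Big)+\frac{\epsilon(4c^2+1)}{16(1-\epsilon)cs^3},\qquad \psi=-\frac{\ln(1-\epsilon)+\epsilon}4-\frac{\epsilon^2(1-2\epsilon)}{8c^2}.$$

3. *For $a>2$ and every fixed $\chi>\chi_0$,*
$$\lim_{N\to\infty}\frac{\ln\mathbb P_N(\chi_N\ge\chi)}{\beta N}=-\Gamma(a),\qquad\Gamma(a)=\frac12\int_2^a\sqrt{t^2-4}\,dt .$$

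## III. PLANAR SOLUTION FOR A POLE OF ARBITRARY ORDER

We first solve an unconstrained problem with two auxiliary parameters and then impose the trace. Next we study the one-cut solution and determine where it is the minimizer. The case $m=2$ comes last.

### A. The loop equation and the support

Put $y=\lambda-a$ and $b=a+2C$. For $b\in\mathbb R$ and $h\in(-\infty,\infty]$ define

$$U_{b,h}(y)=\frac{y^2}2+by+\frac{2A}{|y|^m}+h\mathbf 1_{y>0},\qquad \mathcal E_{b,h}[\nu]=\int U_{b,h}\,d\nu-\iint\ln|y-y'|\,d\nu\,d\nu .$$

Up to a constant, $U_{b,0}$ is $V$. The choice $h=\infty$ confines $\nu$ to $y<0$.

We use the basic theorem of weighted potential theory [11, Theorems I.1.3 and I.3.3]. There is a unique minimizing probability measure $\nu_{b,h}$, and its support is a compact subset of $\{U<\infty\}$. Among compactly supported probability measures of finite energy, it is characterized as follows. For some constant $\ell$, the effective potential

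$$\phi(y)=U(y)-2\int\ln|y-t|\,\nu(dt)-\ell$$

is nonnegative on $\mathbb R$ and zero on the support, outside a set of capacity zero.

**Lemma 1.** *The measure $\nu_{b,h}$ has a continuous density. Each open half-line carries at most one interval of its support, and on a half-line that carries one, $\phi>0$ off that interval. If the support is admissible, then (II.2)–(II.4) hold, with $W$ the resolvent of $\nu_{b,h}$.*

*Conversely, every admissible solution of (II.4) gives $\nu_{b,\infty}$ if $k=1$, and $\nu_{b,h}$ for some finite $h$ if $k=2$. In the second case, $h=0$ if and only if (II.6) holds.*

*Proof.* Let $W(p)=\int\nu(dy)/(p-y)$, and continue $U'$ analytically to each half-plane $\pm\operatorname{Re}p>0$. Varying $y$ along the real and imaginary parts of $1/(p-y)$ gives the loop equation

$$W(p)^2=\int\frac{U'(y)}{p-y}\,\nu(dy). \tag{III.1}$$

As in [12], it follows that

$$Q(p):=(U'(p)-2W(p))^2=U'(p)^2-4\int\frac{U'(p)-U'(y)}{p-y}\,\nu(dy)$$

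is analytic near the support and real on the real axis. So $W$ is bounded, the density is $\sqrt{\max(-Q,0)}/2\pi$, and $W_++W_-=U'$ on the support. In particular $\phi$ is continuous where $U$ is finite, and the conditions on $\phi$ hold everywhere.

Off the support and the pole, $\phi''=U''+2\int(y-t)^{-2}\nu(dt)>0$. A nonnegative strictly convex function cannot have two zeros, which gives the statements about half-lines. Cauchy's formula for $W/\sqrt F$ gives (II.2), and (II.3)–(II.4) follow.

Conversely, assume (II.4). Then $W=(U'-M\sqrt F)/2$ is the resolvent of a real continuous function $\rho$ of mass one. This function vanishes off $\sigma$, is analytic inside $\sigma$, and satisfies $2\,\mathrm{Pr}\!\int\rho(t)\,dt/(y-t)=U'(y)$ there. Differentiation gives

$$2\,\mathrm{Pr}\!\int_{\mathbb R}\frac{\rho(y)-\rho(t)}{(y-t)^2}\,dt=U''(y)>0 .$$

Hence $\rho$ cannot attain its global minimum inside $\sigma$, and $\rho>0$ there.

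On each half-line, $\phi'$ is continuous, zero on $\sigma$ and increasing off $\sigma$. So each interval of $\sigma$ minimizes $\phi$ on its own half-line. For $k=1$ this characterizes $\nu_{b,\infty}$. For $k=2$, choose $h$ so that the two minima agree. At $h=0$ their difference is the difference of the two sides of (II.6). ∎

We record three further facts. First, the order $1/p$ of (III.1) is the force balance

$$b+\int y\,d\nu=2mA\int\frac{\operatorname{sgn}y}{|y|^{m+1}}\,d\nu . \tag{III.2}$$

Second, if potentials $U$ and $\tilde U$ have distinct minimizers $\nu$ and $\tilde\nu$, then adding the two minimality inequalities gives

$$\int(U-\tilde U)\,d(\nu-\tilde\nu)<0. \tag{III.3}$$

Different pairs $(A,b)$ always have distinct minimizers, because $\nu$ determines $U'$ on an interval.

Third, $\nu_{b,h}$ and its mean are continuous in $(A,b,h)\in(0,\infty)\times\mathbb R^2$. Indeed, the sublevel sets of $\mathcal E_{b,h}$ are weakly compact, and $\int(y^2+|y|^{-m})\,d\nu$ is bounded on them, locally uniformly in the parameters. So every minimizing sequence converges to the minimizer, together with its mean. Since $U$ is affine in the parameters, the minimizers along a convergent sequence of parameters form a minimizing sequence for the limit.

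### B. The trace constraint and the two-cut solution

Let $\alpha(b)=-\int y\,d\nu_{b,0}$. The next lemma uses reflection and the maximum principle, as in the classical method of moving planes.

**Lemma 2.** *Let $b>0$ and $h=0$. Then $\phi(-y)\le\phi(y)$ and $\rho(-y)\ge\rho(y)$ for all $y>0$. Moreover $\alpha(b)>b$.*

*Proof.* On $\operatorname{Re}z\ge0$ consider the continuous function

$$g(z)=-2b\operatorname{Re}z+2\int\ln\Big|\frac{z-t}{z+t}\Big|\,\nu(dt).$$

For $y>0$ we have $g(y)=\phi(-y)-\phi(y)$. The function $g$ is subharmonic off the reflected support $-\sigma$, and on $-\sigma$ it equals $-\phi\le0$. It vanishes on the imaginary axis, and $\limsup g\le0$ at infinity. Hence $g\le0$.

If $y>0$ lies in $\sigma$, then $g(y)=\phi(-y)\ge0$, so $g$ has a maximum at $y$. Its upward normal derivative there is $2\pi(\rho(y)-\rho(-y))$, which must be nonpositive.

Finally, $\rho$ is not even, since (III.2) would then give $b=0$. The right side of (III.2) is therefore negative, which means $\alpha(b)>b$. ∎

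The function $\alpha$ is continuous and odd, and it is strictly increasing by (III.3). By Lemma 2, the equation $\alpha(b)=a$ has a unique solution. It satisfies $0<b<a$ if $a>0$, and $b=0$ if $a=0$.

On measures of mean $-a$, the functionals $\mathcal E_{b,0}$ and $2(\mathcal S+A\chi)$ differ by a constant. So the translate of this $\nu_{b,0}$ is the unique centred minimizer $\mu_{A,a}$, and every centred minimizing sequence converges to it. This proves Theorem 1(3). By Lemma 1, an admissible two-cut solution of (II.4)–(II.6) exists exactly when $\mu_{A,a}$ has two cuts, and it is then unique.

*Proof of Theorem 1(4).* The solutions in question correspond to the two-cut measures $\nu_{a,h}$ of mean $-a$. By (III.2), any $\nu_{a,h}$ of mean $-a$ charges both half-lines.

At $h=0$ the mean is at most $-a$, with equality only for $a=0$. For very negative $h$, the minimizer on $y>0$ also satisfies $\phi\ge0$ on $y<0$. It then equals $\nu_{a,h}$, and the mean is positive. By continuity a solution exists, with $h<0$ if $a>0$ and $h=0$ if $a=0$.

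For uniqueness we use the standard exchange of maximum and minimum. Let $h<\tilde h$, and let $q,\tilde q$ be the quantile functions of $\nu_{a,h},\nu_{a,\tilde h}$. Over any interval, the increments of $\max(q,\tilde q)$ and $\min(q,\tilde q)$ lie between those of $q$ and $\tilde q$ and have the same sum. Since $-\ln$ is convex and $U_{a,\tilde h}-U_{a,h}$ is nondecreasing,

$$\mathcal E_{a,h}[\max(q,\tilde q)]+\mathcal E_{a,\tilde h}[\min(q,\tilde q)]\le\mathcal E_{a,h}[q]+\mathcal E_{a,\tilde h}[\tilde q].$$

Uniqueness of minimizers gives $q\ge\tilde q$. Equal means then force $q=\tilde q$.

For $a>0$, apply (III.3) to $\nu_{a,h}$ and $\nu_{b,0}$, which have the same mean. It gives $h\,[\nu_{a,h}(y>0)-\nu_{b,0}(y>0)]<0$. Since $h<0$, this is the last claim. ∎

### C. The one-cut solution

We now study $\nu_{b,\infty}$. In this subsection $-a$ denotes its mean, and $\phi$ is its effective potential computed with $U_{b,0}$ on the whole line.

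Write $y=R(x-c)$, with $R>0$ and $c>1$, so that the support is $-1\le x\le1$. Let $\xi$ be the mean of $x$, and put

$$w=\frac{R^2}4,\qquad\epsilon=1-w,\qquad f(x)=\kappa|x-c|^{-m},\qquad\kappa=2AR^{-m}.$$

Then $a=R(c-\xi)$, and the potential is $u(x)=2wx^2+f(x)$ plus an affine function.

Let $\langle\cdot\rangle$ be the average against $dt/(\pi\sqrt{1-t^2})$ on $[-1,1]$. The expansion of (II.2) gives $\langle u'\rangle=0$, $\langle tu'\rangle=2$ and $\langle t^2u'\rangle=2\xi$. Integration by parts yields

$$\langle(1-t^2)u''\rangle=2,\qquad\langle(1-t^2)f''\rangle=2\epsilon,\qquad\langle t(1-t^2)f''\rangle=4\xi . \tag{III.4}$$

On $[-1,1]$, $f''$ is positive and increasing. Therefore

$$0<2\xi<\epsilon<1,\qquad\frac\epsilon w=4Am(m+1)\Big\langle\frac{1-t^2}{(R(c-t))^{m+2}}\Big\rangle . \tag{III.5}$$

For $x=\cosh\theta>1$ define

$$T(x)=\frac\theta{\sinh\theta}=\int_0^1\frac{dt}{1+(x-1)(1-t^2)/2}.$$

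This function is decreasing and convex, with $T(1)=1$. Jensen's inequality gives $T(x)\ge3/(x+2)$. Set

$$X=wx-T(x)-2\xi,\qquad Y=wx-c+\xi,\qquad Z=mX+2Y .$$

**Lemma 3.** *The endpoints are analytic in $(A,b)$, and $\partial_ba=w$. Let $\mathcal D=A\,\partial_A$ at fixed $a$. For $x>c$, with parameter derivatives taken at fixed $y$,*

$$\partial_b\phi=R\sinh\theta,\qquad\mathcal D\phi=\phi-2X\sinh\theta, \tag{III.6}$$

$$(x-c)\,\frac{d\phi}{dx}+m\phi=2Z\sinh\theta . \tag{III.7}$$

*Under $\mathcal D$, the endpoints $y=R(\pm1-c)$ move with velocities $\mp Rd_\pm$, where*

$$d_\pm=\frac{2(\epsilon\pm2\xi)}{k_\pm}>0,\qquad k_\pm=\langle(1\pm t)u''\rangle . \tag{III.8}$$

*Proof.* Differentiation with respect to the field is a standard method [5,13]. We give the formulas needed here. Freeze the coordinate $x$, and let $u$ vary with derivative $\dot u$. The equations for the endpoints $e_\pm$ are

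$$\frac{e_+-e_-}2\Big\langle(1\pm t)\,u'\Big(\frac{1+t}2e_++\frac{1-t}2e_-\Big)\Big\rangle=\pm2 .$$

By (III.4), their Jacobian at $e_\pm=\pm1$ is $\operatorname{diag}(k_+,k_-)$, with $k_\pm>0$. The implicit function theorem and Lemma 1 give analyticity, and

$$k_\pm\dot e_\pm=-\langle(1\pm t)\dot u'\rangle. \tag{III.9}$$

Let $Hv$ be the bounded harmonic function off $[-1,1]$ with boundary values $v$. For $x>1$,

$$Hv(x)=\sinh\theta\,\Big\langle\frac{v(t)}{x-t}\Big\rangle=\langle v\rangle+\frac{\langle tv\rangle}x+O(x^{-2}).$$

For $v=1,\ x,\ x^2$, the difference $v-Hv$ equals $0,\ \sinh\theta,\ x\sinh\theta$ respectively.

Write $\phi=u-P$, where $P$ is $2\int\ln|\cdot-t|\,\nu(dt)$ plus a constant. Since $\theta$ is the Green function with pole at infinity, $P=Hu+2\theta$.

Differentiating $2W=u'-M\sqrt F$ shows that $\dot W$ has at most inverse square root singularities at $\pm1$. Also $\dot W=O(z^{-2})$ at infinity. So $\dot P$ is bounded and harmonic off $[-1,1]$, with boundary values $\dot u$ on $(-1,1)$. Hence $\dot P=H\dot u$. Comparing the coefficients of $1/x$ in $P$ and $\dot P$, we obtain

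$$\dot\phi=\dot u-H\dot u,\qquad\langle tu\rangle=-2\xi,\qquad\dot a=\frac R2\langle t\dot u\rangle . \tag{III.10}$$

For $\partial_b$ we have $\dot u=R(x-c)$, which gives $\partial_ba$ and $\partial_b\phi$. For $\mathcal D$, the function $\dot u$ is $f$ plus an affine function, and $\langle t\dot u\rangle=0$. Up to constants, therefore,

$$\dot u=f-2\langle tf\rangle x=u-2wx^2+4\xi x. \tag{III.11}$$

Inserting this into (III.9) and (III.10) gives (III.8) and (III.6).

For (III.7), note that $(x-c)f'+mf=0$ on both sides of the pole. Thus

$$v:=(x-c)u'+mu=2(m+2)wx^2+v_1x+v_0$$

is a polynomial. The function $2\operatorname{Re}[(z-c)W(z)]+mP(z)$ is harmonic off $[-1,1]$, equals $v$ on that interval, and is $2m\ln|z|+O(1)$ at infinity. It therefore equals $Hv+2m\theta$. The coefficients of $1/x$ give $v_1=-4c-4(m-1)\xi$. The left side of (III.7) is $v-Hv-2m\theta$, which equals $2Z\sinh\theta$. ∎

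### D. The boundary between the phases

The measure $\nu_{b,0}$ equals $\nu_{b,\infty}$ exactly when

$$\Phi(A,b):=\inf_{y>0}y^m\phi(y)\ge0 .$$

The function $y^m\phi$ tends to $2A$ at $0$ and to infinity at infinity, locally uniformly in the parameters. So $\Phi$ is continuous.

By (III.7), the derivative of $y^m\phi$ has the sign of $Z$, and $dZ/dx>0$. If $Z(c)\ge0$, then $\Phi=2A$. Otherwise the infimum is attained at the unique zero $x_*>c$ of $Z$. In that case $x_*$ and $\Phi$ are analytic in the parameters, and $\partial_b\Phi>0$ by (III.6).

We have $\Phi(A,0)<0$, because $\nu_{0,0}$ is even. Now let $b\to\infty$. By (III.2), $a>b$. Since $R<2$, both $c$ and $R(c-1)$ tend to infinity, and (III.5) gives $w\to1$. Hence

$$Z(c)=((m+2)w-2)c-mT(c)-2(m-1)\xi \tag{III.12}$$

is eventually positive.

It follows that $\Phi(A,\cdot)$ has a unique zero $b_c(A)>0$, which is analytic in $A$, and that $\Phi\ge0$ exactly for $b\ge b_c$. Define $a_c(A)=\alpha(b_c(A))$, which is analytic by Lemma 3.

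For $0\le b<b_c$, the measure $\nu_{b,0}$ charges $y>0$. By Lemma 2, or by symmetry if $b=0$, it charges both sides. This proves Theorem 1(1)–(2), the uniqueness in part (1) following from $\partial_ba=w>0$.

*Proof of Theorem 2.* On the boundary write $x=x_*$, so that $\phi(x)=Z(x)=0$. By Lemmas 2 and 1, the reflection of this point in the pole lies in the support. That is,

$$2c-1\le x\le2c+1. \tag{III.13}$$

Differentiating $\Phi=0$ and using Lemma 3 gives the slope of the boundary:

$$A\,a_c'(A)=\frac R2\,X(x). \tag{III.14}$$

Appendix A derives the two limits in Theorem 2 and shows that $a_c'<0$ for small $A$. In particular $a_c$ has a critical point. It suffices to prove that $a_c''>0$ at every critical point, since two strict local minima would have a local maximum between them.

At a critical point, $X=0$ and $Z=0$, so also $Y=0$. Hence

$$wx=c-\xi=T+2\xi,\qquad3\xi=c-T,\qquad3wx=2c+T. \tag{III.15}$$

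Let a dot now denote $A\,d/dA$ along the boundary. At the critical point $\dot a=0$, so the endpoints move according to (III.8). Put

$$r=\frac{d_++d_-}2,\qquad\delta=\frac{d_+-d_-}{d_++d_-}.$$

Then $\dot R=-rR$, $\dot w=-2rw$ and $\dot c=r(c+\delta)$. From $c-\xi=a/R$ we get $\dot c-\dot\xi=rwx$. Consequently

$$\dot Y=w(\dot x-3rx),\qquad\dot X=(w-T')\dot x-2\dot c .$$

Along the boundary $m\dot X+2\dot Y=0$. Eliminating $\dot x$ and using (III.15), we find

$$\Big(1+\frac{m(w-T')}{2w}\Big)\dot X=r\,(T-3xT'-2\delta). \tag{III.16}$$

The factor on the left is positive, and Appendix B shows that the right side is positive. So $\dot X>0$, and $a_c''>0$ by (III.14). ∎

### E. Closed formulas for $m=2$

Let $s=\sqrt{c^2-1}$. Differentiating $\langle(c-t)^{-1}\rangle=1/s$ in $c$ gives

$$\langle f'\rangle=\frac{\kappa(2c^2+1)}{s^5},\qquad\langle tf'\rangle=\frac{3\kappa c}{s^5},\qquad\langle(2t^2-1)f'\rangle=\frac{3\kappa}{s^5}.$$

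The last two averages equal $2\epsilon$ and $4\xi$. Hence

$$\kappa=\frac{2\epsilon s^5}{3c},\qquad\xi=\frac\epsilon{2c}. \tag{III.17}$$

Since $a=R(c-\xi)$ and $A=2w\kappa$, this gives $a$ and $A$ in Theorem 3(2). Every pair $c>1$, $0<\epsilon<1$ occurs, because the remaining equation $\langle u'\rangle=0$ only fixes $b$.

The affine part of $u$ has slope $-\langle f'\rangle$, and

$$f-Hf=\frac{\kappa\,(2c^2-1-cx)\sinh\theta}{s^3(x-c)^2}.$$

Thus $\phi=u-Hu-2\theta$ is

$$\phi=2\sinh\theta\,\Big[x-T(x)-\epsilon\,\frac{(x^2-1)(3cx-4c^2+1)}{3c(x-c)^2}\Big].$$

The one-cut phase is therefore $\epsilon\le\epsilon_c(c)$, where

$$\frac1{\epsilon_c(c)}=\max_{x>c}\frac{(x^2-1)(3cx-4c^2+1)}{3c\,(x-c)^2\,(x-T(x))}. \tag{III.18}$$

The quotient tends to $-\infty$ at $c$ and to $1$ from above at infinity. So the maximum exists and $\epsilon_c<1$.

To compute the action, put $x=\cos\vartheta$ on the support. Write $f=f_0+2\sum_{j\ge1}f_j\cos j\vartheta$ and $n_j=\int\cos j\vartheta\,d\nu$. We use the expansion

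$$\ln|\cos\vartheta-\cos\vartheta'|=-\ln2-\sum_{j\ge1}\frac2j\cos j\vartheta\cos j\vartheta' .$$

We have $n_1=\xi$, and $\phi=0$ gives $n_2=-w/2-f_2$ and $n_j=-jf_j/2$ for $j\ge3$. Hence

$$2A\chi=f_0+2\xi f_1-wf_2-\sum_{j\ge2}jf_j^2,$$

$$\begin{aligned}2\mathcal S&=w(1+n_2-2\xi^2)-\frac{\ln w}2+\sum_{j\ge1}\frac{2n_j^2}j-\frac34\\&=-\frac{\ln w}2-\frac\epsilon2-\frac{\epsilon^2}4+2\epsilon\xi^2+\frac12\sum_{j\ge2}jf_j^2 .\end{aligned}$$

For $m=2$ we have $f_j=\kappa(c-s)^j(js+c)/s^3$. Summing the differentiated geometric series gives $\sum_{j\ge2}jf_j^2=9\kappa^2/(8s^8)$. Substituting (III.17) yields the formulas for $\chi$ and $\psi=\mathcal S$ in Theorem 3(2).

As an illustration, not used in the proofs, solving $\phi=X=Y=0$ numerically gives $a_*\approx1.886$ and $A_*\approx0.021$ for $m=2$.

## IV. CONVERGENCE AND LARGE DEVIATIONS

### A. Comparison with the unconstrained ensemble

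Let $\mathbb Q_N$ be the law on $\mathbb R^N$ whose density is (II.1) divided by its integral $\mathcal Z_N$. We use two known results, valid for all $\beta>0$.

- Under $\mathbb Q_N$, $L_N$ satisfies a large deviation principle in the weak topology, with speed $N^2$ and good rate function $\beta\mathcal S$. Also $N^{-2}\ln\mathcal Z_N\to-3\beta/8$ ([14]; [16, Theorem 2.6.1]).
- For $t>2$, $N^{-1}\ln\mathbb Q_N(\lambda_{\max}\ge t)\to-\beta\Gamma(t)$ ([15]; [16, Theorem 2.6.6]).

**Lemma 4.** *The following hold for both (T) and (SK).*

*(a) For every weakly closed set $\mathcal F$,*
$$\limsup N^{-2}\ln\mathbb P_N(L_N\in\mathcal F)\le-\beta\inf\{\mathcal S[\mu]:\mu\in\mathcal F,\ \mu\text{ centred}\}.$$

*(b) Let $\mu$ be centred, with bounded density and compact support not containing $a$. For every $t>\chi[\mu]$,*
$$\liminf N^{-2}\ln\mathbb P_N(\chi_N\le t)\ge-\beta\mathcal S[\mu].$$

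*(c) For $t>2$, $N^{-1}\ln\mathbb P_N(\lambda_{\max}\ge t)\to-\beta\Gamma(t)$.*

*Proof.* For a set $\mathcal B$ of ordered spectra, let $\mathcal B^\eta$ be its closed $\eta$-neighbourhood in the maximum norm. Put $\bar\lambda=N^{-1}\sum_i\lambda_i$. For fixed $\eta,K>0$ and large $N$, we claim

$$\mathbb P_N(\mathcal B)\le2\,\mathbb Q_N(\mathcal B^\eta), \tag{IV.1}$$

$$\mathbb Q_N\big(\mathcal B\cap[-K,K]^N\cap\{|\bar\lambda|\le\eta\}\big)\le2\,\mathbb P_N(\mathcal B^{2\eta}). \tag{IV.2}$$

Under $\mathbb Q_N$, the vector $(\lambda_i-\bar\lambda)_i$ has law (T). It is independent of $\bar\lambda$, which is Gaussian with variance $2/(\beta N^2)$. This gives both claims for (T).

For (SK), write a GOE matrix as $J+D$, where $D$ is its diagonal. The matrix $D$ is independent of $J$, and $\|D\|\to0$ in probability. Weyl's inequality gives (IV.1).

Conditionally on a GOE spectrum in $[-K,K]^N$, each $D_{ii}$ is a $2K$-Lipschitz function of a uniform unit vector and has mean $\bar\lambda$. By concentration on the sphere and a union bound, $\max_i|D_{ii}-\bar\lambda|\le\eta$ with conditional probability at least $1/2$. This gives (IV.2).

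(a) In both ensembles, $(\beta N/2)\sum_i\lambda_i^2$ is chi-square with $O(N^2)$ degrees of freedom. So the second moment of $L_N$ exceeds $K$ with probability at most $e^{-\gamma_KN^2}$, where $\gamma_K\to\infty$ as $K\to\infty$. The centred measures in $\mathcal F$ with second moment at most $K$ form a compact set. Apply (IV.1), and then the upper bound for $\mathbb Q_N$ on the closed $\eta$-neighbourhood of this set in the bounded Lipschitz metric. Let $\eta\to0$, and then $K\to\infty$.

(b) Let $\mathcal B$ consist of the configurations in $(\operatorname{supp}\mu)^N$ with $|\bar\lambda|\le\eta$, $\chi_N\le\chi[\mu]+\eta$ and

$$\frac1{4N}\sum_i\lambda_i^2-\frac1{N^2}\sum_{i<j}\ln|\lambda_i-\lambda_j|\le\mathcal S[\mu]+\frac38+\eta .$$

By the law of large numbers $\mu^{\otimes N}(\mathcal B)\to1$, so $\mathcal B$ has Lebesgue measure at least $e^{-O(N)}$. Hence $\mathbb Q_N(\mathcal B)\ge e^{-\beta N^2(\mathcal S[\mu]+\eta+o(1))}$. For small $\eta$ we have $\chi_N\le t$ on $\mathcal B^{2\eta}$. Apply (IV.2) and let $\eta\to0$.

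(c) Apply (IV.1) to $\{\lambda_{\max}\ge t\}$. Apply (IV.2) to $\{\lambda_{\max}\ge t+2\eta\}$, with $K=t+1$ and $\eta<1/2$. The two events removed in (IV.2) have exponentially smaller probability. Let $\eta\to0$. ∎

### B. Convergence of the density

Let $\mathcal F$ be closed and not contain $\mu_{A,a}$. The sets $\{\mu:\chi[\mu]\le t\}$ are closed, and

$$\mathbb E\big[e^{-\beta N^2A\chi_N};L_N\in\mathcal F\big]\le e^{-\beta N^2An\eta}+\sum_{j=0}^{n-1}e^{-\beta N^2Aj\eta}\,\mathbb P_N\big(L_N\in\mathcal F,\ \chi_N\le(j+1)\eta\big).$$

Apply Lemma 4(a), then let $n\to\infty$ and $\eta\to0$. At speed $\beta N^2$, the left side decays at a rate at least equal to the infimum of $\mathcal S+A\chi$ over the centred measures in $\mathcal F$. This infimum exceeds the value at $\mu_{A,a}$, because minimizing sequences converge to $\mu_{A,a}$.

By Lemma 4(b), the normalization $\mathbb E\,e^{-\beta N^2A\chi_N}$ decays at a rate at most equal to the value at $\mu_{A,a}$. This completes the proof of Theorem 1. ∎

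### C. The two tails of the susceptibility

We first show that

$$\mu_{A,a}\to\mu_{\rm sc}\qquad\text{as }A\to0,\ a\to a_0<\infty. \tag{IV.3}$$

Remove small intervals around $\pm a_0$ from $\mu_{\rm sc}$, symmetrically, and renormalize. This gives centred trial measures with arbitrarily small action, and each has bounded $\chi$ for $a$ near $a_0$. Hence $\mathcal S[\mu_{A,a}]\to0$, which implies (IV.3).

*Proof of Theorem 3(1).* Fix $a$. If $A_n\to A>0$, then $\mu_{A_n,a}$ is a minimizing sequence for $\mathcal S+A\chi$. Both terms are lower semicontinuous and their sum converges, so each converges. Thus $\mathcal S[\mu_{A,a}]$ and $\chi[\mu_{A,a}]$ are continuous in $A$.

By (III.3), $\chi[\mu_{A,a}]$ is strictly decreasing. It is at most $\chi_0$, by comparison with $\mu_{\rm sc}$. It tends to $\chi_0$ as $A\to0$, by (IV.3) and lower semicontinuity. It tends to $0$ as $A\to\infty$, by comparison with even measures supported far from $a$. So each $\chi\in(0,\chi_0)$ corresponds to exactly one $A$.

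For this $A$, the measure $\mu_{A,a}$ minimizes $\mathcal S$ among centred measures with $\chi[\mu]\le\chi$. Every minimizing sequence for this problem is also minimizing for $\mathcal S+A\chi$, and so converges to $\mu_{A,a}$. Lemma 4(a) gives the upper bound. Lemma 4(b), applied to $\mu_{A',a}$ with $A'\downarrow A$, gives the lower bound. Conditional convergence follows by applying (a) outside a neighbourhood of $\mu_{A,a}$.

For $A$ near $A_\pm$, let $\hat\mu_A$ be the centred one-cut solution of Section III C. The quantities $\chi[\hat\mu_A]$ and $\mathcal S[\hat\mu_A]$ are analytic in $A$. On the one-cut side, $\psi(\chi[\hat\mu_A];a)=\mathcal S[\hat\mu_A]$. If $\psi$ were analytic at the transition, this identity would extend to the two-cut side. There $\hat\mu_A$ would equal some $\mu_{A',a}$. The measure determines $U'$, so $A'=A$, which is a contradiction. ∎

*Proof of Theorem 3(3).* Let $2<t<a$. If $\lambda_{\max}<t$, then

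$$\chi_N=\int\min\{|\lambda-a|^{-m},(a-t)^{-m}\}\,dL_N .$$

This functional is weakly continuous and equals $\chi_0$ at $\mu_{\rm sc}$. By Lemma 4(a), there is $\gamma>0$ such that, for large $N$,

$$\mathbb P_N(\chi_N\ge\chi)\le\mathbb P_N(\lambda_{\max}\ge t)+e^{-\gamma N^2}.$$

Lemma 4(c) and the limit $t\uparrow a$ give the upper bound.

For the lower bound we place one eigenvalue next to the pole, the mechanism found in [8] for the time delay. Put $\eta_N=(N\chi)^{-1/m}$. If $a-\eta_N<\lambda_{\max}\le a$, then $\chi_N\ge\chi$.

In both ensembles, $\lambda_{\max}$ is a convex function of a random vector with log-concave density. The vector consists of the ordered eigenvalues for (T), and of the entries for (SK). Marginals of log-concave functions are log-concave [17], so $G(t)=\mathbb P_N(\lambda_{\max}\le t)$ is log-concave. Therefore

$$\frac{G(a)-G(a-\eta_N)}{G(a-\eta_N)}\ge\ln\frac{G(a)}{G(a-\eta_N)}\ge\eta_N\ln\frac{G(a+1)}{G(a)}\ge\eta_N\big(G(a+1)-G(a)\big).$$

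By Lemma 4(c), the right side is $e^{-\beta N(\Gamma(a)+o(1))}$, and $G(a-\eta_N)\to1$. ∎

## V. CONCLUSIONS

We have found the limiting density and the phase diagram of the traceless model with a repulsive pole of any order $m>0$. The exclusion of one cut in [1] is correct when the multiplier $C$ is set to zero, where it follows from the force balance (III.2). In the traceless ensemble, however, $C<0$ for every $a>0$, and there is a one-cut region with a re-entrant boundary.

In the paramagnetic range $a>2$, small downward deviations of the susceptibility lie in the one-cut phase. For $m=2$ their rate function is the elementary expression of Theorem 3(2). Larger downward deviations create a second cut, and the rate function is singular at that point. Upward deviations of any fixed size cost the same, to leading exponential order, as moving one eigenvalue to the pole. We have not studied finite-$N$ corrections near the phase boundary.

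## APPENDIX A: THE TWO ENDS OF THE PHASE BOUNDARY

On the boundary, the equation $Z(x)=0$ reads

$$(m+2)wx=2(c-\xi)+m(T+2\xi). \tag{A.1}$$

The right side exceeds $2c-1$, and $x\le2c+1$ by (III.13). Hence $1/(3(m+2))<w<1$.

*Large $A$.* The ratio $\epsilon/w$ is bounded, so (III.5) forces $c\to\infty$. Then $x/c\to2$ by (III.13), and $w\to1/(m+2)$ by (A.1). Also $R(c-t)/a\to1$ uniformly in $t\in[-1,1]$. Now (III.5) gives $2Am(m+1)a^{-m-2}\to m+1$, which is the stated asymptotic behaviour.

*Small $A$.* Suppose $c\ge1+\eta$ along a sequence $A\to0$, for some $\eta>0$. Then $\epsilon,\xi\to0$ by (III.5), and (III.12) gives $Z(c)>0$ eventually. This contradicts $Z(c)<Z(x)=0$. Hence $c\to1$, and $a<2c$ is bounded.

By (IV.3), the length $2R<4$ of the support must tend to $4$. So $w\to1$, $\xi\to0$ and $a_c\to2$. From (A.1) we get $(m+2)x-2-mT(x)\to0$, and so $x\to1$.

By (III.4), $2\xi/\epsilon$ is the mean of $t$ for the weight $\sqrt{1-t^2}\,(c-t)^{-m-2}$. This weight concentrates at $t=1$ as $c\to1$, so $2\xi/\epsilon\to1$.

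Suppose that $a_c'\ge0$ along a sequence $A\to0$. Then $X\ge0$ by (III.14), and $Y\le0$ because $Z=0$. Put $z=x-1>0$. Since $T\ge1-z/3$, the inequality $X\ge0$ gives

$$(2+o(1))\,\epsilon=\epsilon x+2\xi\le x-T\le\tfrac43z .$$

By (III.13), $x-c\ge z/2$. So the inequality $Y\le0$ gives

$$\tfrac12z\le x-c\le\epsilon x-\xi=(\tfrac12+o(1))\,\epsilon .$$

Together these give $z\le(\tfrac23+o(1))z$, which is impossible. Hence $a_c'<0$ for small $A$.

## APPENDIX B: THE INEQUALITY AT A TURNING POINT

We prove that $T-3xT'>2\delta$ at every critical point of $a_c$. Put $\tau=d_-/d_+$, so that $\delta=(1-\tau)/(1+\tau)$.

*Step 1: $\tau>\epsilon/4$.* By (III.4) and the Cauchy–Schwarz inequality,

$$2(\epsilon-2\xi)k_+>\langle(1-t^2)(1-t)f''\rangle\,\langle(1+t)f''\rangle\ge\langle(1-t^2)f''\rangle^2=4\epsilon^2 .$$

Next, $4-k_-=\langle(1-t)(1+2t)u''\rangle$. The polynomial in this average has mean zero and changes sign once, from negative to positive. Since $u''$ is increasing, $k_-\le4$. Finally $\epsilon+2\xi<2\epsilon$. Therefore

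$$\tau=\frac{(\epsilon-2\xi)k_+}{(\epsilon+2\xi)k_-}>\frac\epsilon4 .$$

*Step 2: $x<3$.* Since $\phi=X=0$, we have $\mathcal D\phi(x)=0$. By (III.10) and (III.11),

$$f(x)-Hf(x)=2\langle tf\rangle\sinh\theta>0 .$$

The value $Hf(x)$ is an average of $f$ against a probability measure on $[-1,1]$ with mean $x-\sinh\theta=e^{-\theta}$. Jensen's inequality gives $f(x)>f(e^{-\theta})$, that is,

$$2c>x+e^{-\theta}>x+\frac1{2x}.$$

By (III.15), the inequality $w+2\xi<1$ reads $2c(1+x)<3x+(2x-1)T$. Combining the two bounds gives

$$x^2-2x+\tfrac12<(2x-1)T(x).$$

For $x\ge3$ we have $T(x)\le T(3)=\ln(3+\sqrt8)/\sqrt8<2/3$. This would give $x^2-\frac{10}3x+\frac76<0$, which is false for $x\ge3$.

*Step 3: conclusion.* On $[1,3]$, convexity and $T(3)<2/3$ give $T\le1-(x-1)/6$. From $wx=T+2\xi<T+\epsilon$ we get $\epsilon>(x-T)/(x+1)$. By Step 1,

$$\tau>\frac{7(x-1)}{24(x+1)}\ge\frac{(x-1)(2x-1)}{(2x+1)(x+7)}.$$

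The last inequality is equivalent to $73+81x-34x^2\ge0$. This concave polynomial equals $120$ at $x=1$ and $10$ at $x=3$, so the inequality holds. It follows that

$$2\delta=2\,\frac{1-\tau}{1+\tau}<\frac{3(3x+1)}{(x+1)(x+2)}.$$

On the other hand, $T'=(1-xT)/(x^2-1)$ and $T\ge3/(x+2)$. Hence

$$T-3xT'=\frac{(4x^2-1)T-3x}{x^2-1}\ge\frac{3(3x+1)}{(x+1)(x+2)}>2\delta .\qquad∎$$
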